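# Generic Identifiability of Bounded, Autocorrelated Time Series Models with Instantaneous Feedback and Hidden Confounding using Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph (SCG) records which time series act on which and omits the lags. For acyclic, causally sufficient and faithful models, Loranchet and Assaad determined from the SCG which instantaneous edges the data are sure to orient. We ask when the SCG guarantees that the data determine the entire causal model, allowing both instantaneous feedback and hidden confounding of finite memory.

We consider stationary models of bounded continuous series. Every series depends on its own past, every mechanism is smooth and increasing in one scalar shock, and the instantaneous Jacobian has positive principal minors. No functional form, maximal lag or external instrument is given. We introduce a faithfulness condition and prove that it is generic, both under causal sufficiency and in a class of latent-variable models.

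When the true model satisfies this condition, the observational law determines the directed edges of the SCG. Moreover, the SCG guarantees identification of all micro-level edges, mechanisms and counterfactuals if and only if no two series have the same parents and no possibly confounded pair has nested parent sets. A series confounded with its own past counts as such a pair. When all parent sets are distinct, we also give exact criteria for the controlled direct effects on one series and, in the latent-variable class, for the total effects of one series.

## 1 Introduction

In intensive care, epidemiology and economics, variables often respond to one another faster than they are measured. Heart rate and blood pressure adjust to each other between two readings, and so do prices and quantities between two reports. Unrecorded events also disturb several series at once, or in quick succession. A causal model of such data should therefore allow instantaneous feedback and hidden confounding.

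Experts can seldom specify the lags of such a model, but they can often draw its summary causal graph (SCG), which has one vertex per series. Some effects are identifiable from an SCG without further assumptions on the distribution (Assaad et al., 2024), and sufficient conditions are known under hidden confounding (Assaad, 2024; Ferreira and Assaad, 2024). Loranchet and Assaad (2025) asked what more can be promised in advance if the distribution is faithful. For acyclic and causally sufficient models, they proved that an instantaneous edge can remain unoriented only when its two series have self-loops and the same parents. Reale et al. (2026) study the corresponding lag-level rule in Gaussian autoregressions. Loranchet and Assaad leave open hidden confounding and the completeness of their criteria for causal effects, and they stress the need for a correct SCG.

Conditional independencies among observed variables are of limited help here. With hidden confounding they yield equivalence classes (Gerhardus and Runge, 2020), and inside a nonlinear feedback loop there are in general none (Mooij and Claassen, 2020). Results that identify a whole model rely on other information:

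- linearity or additive noise (Lacerda et al., 2008; Peters et al., 2013);
- separability between current and lagged variables (Duffy and Mavroeidis, 2026);
- observed exogenous variables (Matzkin, 2008; Berry and Haile, 2018; Virolainen, 2026).

We show that a comparison of parent sets in the SCG still decides identifiability. Our models have bounded continuous variables, self-loops, smooth monotone mechanisms, well-posed feedback and confounding of finite memory (Definition 1). We prove three theorems.

1. A condition that we call *invariance-faithfulness* holds with probability one for Gaussian process mechanisms and polynomial latent noise (Theorem 1). It is also topologically generic in the latent-variable class (Appendix).
2. Under this condition, the observational law determines the directed edges of the SCG (Theorem 2).
3. Under this condition, the SCG guarantees identification of the whole model exactly when it contains neither two series with equal parent sets nor a possibly confounded pair with nested parent sets (Theorem 3).

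The distant past serves as the instrument, as in the linear setting of Thams et al. (2024). It acts like an intervention on the mechanisms that it enters. The variables so controlled then act like interventions on their own children, which cuts the feedback loops one vertex at a time. Invariance-faithfulness is related to the completeness conditions of nonparametric instrumental variables (Newey and Powell, 2003; Chernozhukov and Hansen, 2005; Borusyak et al., 2025). Andrews (2017) and Chen et al. (2014) proved that completeness is generic by perturbing a conditional law. Here only the mechanisms may be perturbed, and they must respect a graph and repeat over time.

Section 2 defines the models and the notion of identifiability. Section 3 proves the three theorems. Section 4 treats direct and total effects, and Section 5 discusses the limitations.

## 2 Background

Let $\mathbb S$ be a finite set of series. A *vertex* is a pair $v=(i,t)\in\mathbb S\times\mathbb Z$, and it carries a variable $X_v\in[0,1]$. Intervals of times are intervals of integers. We write each structural equation $X_v:=f_v(\text{parents},U_v)$ in the form solved for its shock $U_v$.

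**Definition 1 (Model).** A *model* consists of a stationary process $(X,U)$, an integer $\gamma\ge1$, and functions $g_i$, $i\in\mathbb S$, that are smooth on the closed unit cube, such that
$$g_v(X)=U_v\qquad\text{for all }v=(i,t).$$
Here $g_v$ is $g_i$ applied to the variables at times $[t-\gamma,t]$. We require the following.

- **(M1) Fixed range.** $g_v=0$ when $x_v=0$, and $g_v=1$ when $x_v=1$.
- **(M2) Well-posed feedback.** All principal minors of $(\partial g_{i,t}/\partial x_{j,t})_{i,j}$ are positive everywhere.
- **(M3) Confounding of finite memory.** Each $U_v$ is uniform on $[0,1]$. Each finite family $U_D$ has a continuous positive density $c_D$ on the closed cube. The shocks after time $t+\gamma$ are jointly independent of $X_{\le t}$.
- **(M4) Self-loops.** Each $g_{i,t}$ depends on some $x_{i,t-\ell}$ with $\ell\ge1$.

Uniformity of the shocks is a normalization. Without instantaneous cycles, (M2) only says that $\partial g_v/\partial x_v>0$. The integer $\gamma$ is unknown. It can always be increased, so we use a common value when comparing two models.

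The *full-time graph* (FT graph) has an edge $w\to v$ when $w\ne v$ and $g_v$ depends on $x_w$. It may contain instantaneous cycles.

For a finite set $D$ of vertices, let $J_D=\det(\partial g_v/\partial x_w)_{v,w\in D}$, with $J_\emptyset=1$. The matrix is block triangular in time, so $J_D>0$. A $C^1$ map on a box is injective if all principal minors of its Jacobian are positive (Gale and Nikaidô, 1965). By (M1) and the Poincaré–Miranda theorem, $x_D\mapsto g_D(x)$ is also onto $[0,1]^D$. It is therefore a diffeomorphism of the cube, whatever the values of the other variables.

An intervention fixes finitely many variables and deletes their equations. It keeps the earlier trajectory and the shocks, and solves the other equations forward in time. When all parents of $D$ outside $D$ are fixed by intervention, $X_D$ has density
$$q_D(x)=c_D(g_D(x))\,J_D(x).$$

**Definition 2 (SCG).** An SCG $\mathcal G^s$ on $\mathbb S$ has directed edges and undirected *dashed* edges. Loops of both kinds are allowed. A model is *compatible* with $\mathcal G^s$ if:

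- $j\to i$ is in $\mathcal G^s$ exactly when the FT graph has an edge $(j,s)\to(i,t)$;
- $U_D$ and $U_{D'}$ are independent whenever $D$ and $D'$ are disjoint and no dashed edge joins a series occurring in $D$ to a series occurring in $D'$.

A dashed edge thus means that confounding has not been ruled out. Without dashed edges the shocks are independent, which is causal sufficiency.

We write $Pa(i)$ for the parents of $i$ in the SCG. In view of (M4), **every SCG below has a directed self-loop on each series**, so $i\in Pa(i)$. Two distinct series are *twins* if they have the same parents. For $A\subseteq\mathbb S$, put
$$N(A)=\{k:Pa(k)\subseteq A\}\subseteq A,\qquad N_i=N(Pa(i)).$$
Let $\Delta_i$ be the set of series reachable from $i$ by a dashed walk of length at least one inside $N_i$. It is empty if $i$ has no dashed edge to a member of $N_i$. Otherwise it is the dashed component of $i$ in $N_i$.

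To speak of genericity, we need a parametrization of the confounding.

**Definition 3 (Latent form).** Let $L$ consist of finitely many hidden series whose variables are independent and uniform. At time $t$, given $L$ and $X_{<t}$, draw the shocks $U_{i,t}$ independently with densities $\kappa_i(u;L_{[t-\gamma,t]})$, and solve for $X_t$. Each $\kappa_i$ is continuous and positive, and it integrates to one both over $u$ and over its hidden arguments. A model generated in this way has *latent form*.

Each $\kappa_i$ may use any subset of its hidden arguments, and $\kappa_i\equiv1$ gives causal sufficiency. For any $g$ satisfying (M1), (M2) and (M4), the windows $(X,L)_{[t-\gamma+1,t]}$ form a Markov chain whose $\gamma$-step density is bounded away from zero. The chain therefore has a unique stationary law, which is ergodic. Condition (M3) holds because the shocks after time $t+\gamma$ use only hidden variables after time $t$. By ergodicity, one infinite trajectory determines the law of $X$.

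**Definition 4 (Invariance-faithfulness).** A model is *invariance-faithful* if the following holds for every $A\subseteq\mathbb S$ and $T\ge1$. If a Lipschitz function $\varphi$ of $x_{A\times[1,T]}$ satisfies $\mathbb E[\varphi(X)\mid X_{\le0}]=0$, then, for $D=N(A)\times[1,T]$,
$$\int\varphi\,q_D\,dx_D=0\quad\text{for all values of the variables outside }D.\tag{$*_D$}$$

In words, suppose that the mean of a statistic of the series in $A$ does not respond to the past. Then it should not respond to interventions on the mechanisms that involve a series outside $A$ either. Like ordinary faithfulness, the condition excludes invariances that the graph does not explain.

**Definition 5 ($s$-identifiability).** A feature of a model is *$s$-identifiable* from $\mathcal G^s$ if it is the same in $M$ and $M'$ whenever both are compatible with $\mathcal G^s$, both give the same law to $X$, and $M$ is invariance-faithful.

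As with the $s$-orientability of Loranchet and Assaad, the guarantee must cover every lag structure compatible with the SCG. The rival $M'$ need not be faithful in any sense. Primes denote its objects.

## 3 Main results

Ordinary faithfulness is usually justified by its genericity (Meek, 1995; Boeken et al., 2024). We begin by giving Definition 4 the same justification.

Fix any time-invariant FT graph with bounded lags in which every series has a lagged edge to itself. Let $b(x)=\frac12+\sin(\pi(2x-1)/6)$, which increases from $0$ to $1$ on $[0,1]$ and has period $6$. By Hadamard's lemma, the smooth functions of $x_v$ and its parents that satisfy (M1) are exactly
$$g_v=b(x_v)+\sin(\pi x_v)\,h_i(x_v,\text{parents of }v),\qquad v=(i,t),\tag{1}$$
with $h_i$ smooth. We draw the $h_i$ as independent centered Gaussian fields with covariance $\sigma^2\exp(-|y-y'|^2/2\lambda^2)$, where $\sigma,\lambda>0$. Such a field has the expansion
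$$h(y)=\sigma e^{-\sum_j y_j^2/2\lambda^2}\sum_\alpha\zeta_\alpha\frac{(y/\lambda)^\alpha}{\sqrt{\alpha!}},$$
with independent standard normal $\zeta_\alpha$. Almost surely the series converges locally uniformly on complex space, so $h$ is entire. Since polynomials are dense, its law has full support in $C^\infty$ of the cube.

The first lemma says that moving a single variable along the real line sweeps through all possible versions of the mechanisms that it enters.

**Lemma 1.** Almost surely, the following holds for every vertex $z$. Let $C_z$ consist of $z$ and its children. For $v\in C_z$, let $\hat g_v$ be a smooth function of the arguments of $g_v$ other than $x_z$, satisfying (M1) if $v\ne z$. Then there is a sequence of real numbers $\tau$ along which $g_v|_{x_z=\tau}\to\hat g_v$ in $C^1$ of the cube, simultaneously for all $v\in C_z$.

*Proof.* Put $\tau_m=\frac12+6m$, so that $b(\tau_m)=\frac12$ and $\sin(\pi\tau_m)=1$. Let $h_v$ be the field in (1), and let $\xi_m=(h_v|_{x_z=\tau_m})_{v\in C_z}$. This is an element of a finite product $\mathcal B$ of $C^1$ spaces. By (1), it suffices to show that $(\xi_m)_{m\ge1}$ is almost surely dense in $\mathcal B$.

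By stationarity of the fields, the law of each component of $\xi_m$ does not depend on $m$, and it has full support. Components from different series are independent. Two components from the same series have $x_z$ in different argument positions, so they evaluate the field at points at least $\tau_m-1$ apart. Their covariances therefore tend to zero, as do the covariances between $\xi_m$ and any fixed value of $h=(h_i)_i$.

The pairs $(h,\xi_m)$ are tight, because their components have fixed laws. Hence they converge in law to $(h,\xi)$, where $\xi$ is independent of $h$ and has full support in $\mathcal B$.

Let $O\subseteq\mathcal B$ be open and nonempty. Choose a bounded continuous $\psi\ge0$ that vanishes outside $O$ and has $\mathbb E\psi(\xi)>0$. For bounded continuous $\chi$,
$$\mathbb E[\chi(h)\psi(\xi_m)]\to\mathbb E\chi(h)\,\mathbb E\psi(\xi).$$
Approximation in $L^1$ extends this to bounded measurable $\chi$. Take for $\chi$ the indicator that no $\xi_m$ lies in $O$. The left side is zero, so this event has probability zero. A countable union over $z$ and over a base of open sets finishes the proof. ∎

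The data never leave the unit cube. Analyticity is what makes these distant values informative.

**Theorem 1 (Genericity of invariance-faithfulness).** Fix an FT graph as above and polynomial densities $\kappa_i$, and draw the mechanisms by (1). Condition (M2) has positive probability. Given (M2), the resulting model of latent form almost surely has this FT graph and is invariance-faithful.

*Proof.* Condition (M2) is open and holds at $h=0$, so it has positive probability. Almost surely each $g_v$ depends on all its arguments. Fix a realization that is entire and satisfies (M2) and Lemma 1.

We use the following *substitution rule*. Consider an integral
$$\int\varphi(x)\,p(g(x))\,J_D(x)\,dx_D,$$
where $p$ is a polynomial in finitely many $g_v$. Let $z\notin D$ be such that $\varphi$ does not involve $x_z$. The integral is an entire function of $x_z$. If it vanishes on $(0,1)$, it vanishes on $\mathbb R$. By Lemma 1, it then still vanishes when the functions $g_v$ involving $x_z$ are replaced by any $\hat g_v$ allowed there, both in $p$ and in $J_D$.

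Now let $A$, $T$ and $\varphi$ be as in Definition 4, and put $W=\mathbb S\times[1,T]$.

*Step 1: $(*_W)$ holds.* Let $I=\mathbb S\times[1-\gamma,0]$ and $I^-=\mathbb S\times[1-2\gamma,-\gamma]$. Given $X_{I^-}=y$, the shocks $U_{I\cup W}$ have the polynomial density
$$p_y(u)=\mathbb E\Big[\prod_{v\in I\cup W}\kappa_v(u_v;L)\ \Big|\ X_{I^-}=y\Big].$$
Thus $X_{I\cup W}$ has conditional density $p_y(g_I,g_W)J_IJ_W$. The factor $J_I$ is positive and does not involve $x_W$. The hypothesis on $\varphi$ therefore gives, for almost every $y$ and all $x_I$,
$$\int\varphi\;p_y(g_I,g_W)\,J_W\,dx_W=0.$$

Fix $u_I,x_I^0\in[0,1]^I$. Apply the substitution rule to each $z\in I$ in turn, keeping $x_I$ in the open cube. Among the functions that still involve $x_z$, replace $g_v$ by $g_v|_{x_I=x_I^0}$ if $v\in W$, and by the value $u_v$ if $v\in I$. The second replacement is allowed because $g_v$ is evaluated at a single point, where (M1) does not constrain its value.

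A replaced function no longer involves $x_I$, so the rule applies again at the next vertex. At the end,
$$\int\varphi\;p_y\big(u_I,g_W(x_W,x_I^0)\big)\,J_W(x_W,x_I^0)\,dx_W=0.$$
Integrating over $u_I$ and over the law of $X_{I^-}$ turns $p_y$ into $c_W$. This is $(*_W)$.

*Step 2: removing a vertex.* Suppose that $(*_D)$ holds and that $v\in D$ has a parent $z\notin D$ whose series is outside $A$. We prove $(*_{D\setminus v})$.

Fix a value of $x_z$. Since $c_D$ is a polynomial, the substitution rule applies. Replace $g_v$ by $r(x_v)$, where $r$ is an increasing diffeomorphism of $[0,1]$. Replace the other functions involving $x_z$ by their restrictions to the fixed value.

Row $v$ of the Jacobian now has one nonzero entry, so $J_D$ becomes $r'(x_v)J_{D\setminus v}$. Changing variables to $u=r(x_v)$ gives
$$\iint\big[\varphi\;c_D(u,g_{D\setminus v})\,J_{D\setminus v}\big]_{x_v=r^{-1}(u)}\,du\,dx_{D\setminus v}=0.$$
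For any $a\in[0,1]$, let $r^{-1}$ tend to $a$ pointwise on $(0,1)$. Dominated convergence and integration over $u$ give $(*_{D\setminus v})$ at $x_v=a$.

*Step 3: iteration.* Starting from $W$, remove the vertices $(j,t)$ with $j\notin A$ in increasing order of $t$. By (M4), each has a parent $(j,t-\ell)$ that lies before time $1$ or has already been removed.

Next remove the vertices $(k,t)$ with $k\in A\setminus N(A)$. Each has a parent in a series outside $A$, and no vertex of such a series remains. What is left is $N(A)\times[1,T]$. ∎

We now turn to identification. The shocks of a rival model are statistics of the data that do not respond to the distant past, so Definition 4 applies to them.

**Lemma 2.** Let $M$ be invariance-faithful, and let $M'$ be any model with the same law of $X$. Suppose that $Pa'(k)\subseteq A$ for all $k\in B$. Let $T>\gamma$ and $E=B\times[\gamma+1,T]$. Then, under $q_{N(A)\times[1,T]}$ and for all values of the other variables, $g'_E$ has density $c'_E$.

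*Proof.* For Lipschitz $\psi$, the function $\varphi=\psi(g'_E)-\int\psi c'_E$ is Lipschitz and involves only $x_{A\times[1,T]}$. By (M3) for $M'$, its conditional mean given $X_{\le0}$ is zero. Apply Definition 4. ∎

**Theorem 2 (Identifiability of the directed SCG).** Let $M$ be invariance-faithful. Every model $M'$ with the same law of $X$ satisfies $Pa(i)\subseteq Pa'(i)$ for all $i$. Thus the directed SCG of $M$ is the unique smallest one among all models that fit the law, whatever their lags, feedback and confounding.

*Proof.* Apply Lemma 2 with $A=Pa'(i)$, $B=\{i\}$ and $T=\gamma+1$. If $i\notin N(A)$, we may fix $x_{i,T}=0$. Then $g'_{i,T}=0$ by (M1), whereas the lemma says that it is uniform. Hence $i\in N(A)$, which is the claim. ∎

It remains to compare two models with the same SCG. Lemma 2 says nothing about the first $\gamma$ time steps, and we need to remove their influence. Call a trajectory $x$ *reset* if all its coordinates at times $\le0$ are zero.

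**Lemma 3.** Let $M$ and $M'$ be as in Definition 5. Let $i\in\mathbb S$, $T\ge1$ and $D=N_i\times[1,T]$. There are continuous positive functions $K,K'$ on $[0,1]^D$ such that, for every reset $x$,
$$K'(g'_D(x))\,J'_D(x)=K(g_D(x))\,J_D(x).\tag{2}$$
If $\Delta_i=\emptyset$, neither function depends on the coordinate $(i,T)$.

*Proof.* Take $n\ge\gamma$, and put $D_0=N_i\times[1-n-\gamma,-n]$ and $D_1=N_i\times[1-n,0]$. Set all other variables at times $\le0$ to zero.

Apply Lemma 2, shifted in time, with $A=Pa(i)$ and $B=N_i$. Under $q_{D_0\cup D_1\cup D}$, the vector $u'=g'_{D_1\cup D}$ has density $c'_{D_1\cup D}$. Changing variables to $(y,u')$, where $y=x_{D_0}$, gives
$$c'_{D_1\cup D}(u')=\int c_{D_0\cup D_1\cup D}(g)\,\frac{J_{D_0}J_{D_1}J_D}{J'_{D_1}J'_D}\,dy.$$
Both sides are continuous, so the equality holds for every $u'$.

Take $u'_{D_1}=0$. By (M1), $x_{D_1}=0$ and $g_{D_1}=0$. The equations of $D$ look back at most $\gamma$ steps. Hence $x_D$ does not depend on $y$, and $g_D,g'_D,J_D,J'_D$ take their values on a reset trajectory. As $u'_D$ varies, $x_D$ ranges over the whole cube. This proves (2) with
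$$K'(u)=c'_{D_1\cup D}(0,u),\qquad K(u)=\int c_{D_0\cup D_1\cup D}(g_{D_0}(y),0,u)\,\omega(y)\,dy,\tag{3}$$
where $\omega=J_{D_0}J_{D_1}/J'_{D_1}>0$ involves no variable at a positive time.

If $\Delta_i=\emptyset$, the shock at $(i,T)$ is uniform and independent of the other shocks in (3), in both models. This gives the last claim. ∎

In the absence of twins, identity (2) can be integrated one coordinate at a time, as in the Knothe–Rosenblatt construction.

**Lemma 4.** Let $M$ and $M'$ be as in Definition 5, and suppose that $N_i$ contains no twins. For every $T\ge1$, on reset trajectories, $g'_{i,T}$ is a function of $g_{N_i\times[1,T]}$. If moreover $\Delta_i=\emptyset$, then $g'_i=g_i$.

*Proof.* We use induction on $T+|Pa(i)|$. Put $v=(i,T)$, $D=N_i\times[1,T]$ and $E=D\setminus v$.

Every $k\in N_i\setminus\{i\}$ has $Pa(k)\subsetneq Pa(i)$, so $N_k\subseteq N_i\setminus\{i\}$. By induction, $g'_E=\Psi(g_E)$ on reset trajectories for some map $\Psi$. This is vacuous if $E$ is empty. The map $\Psi$ is smooth because $g_E$ is a diffeomorphism in $x_E$. The chain rule gives $J'_E=\det D\Psi(g_E)\,J_E$.

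Take a reset trajectory, and let $u=g_E(x)$. Keep the variables outside $D$ fixed. Move $x_v$ from $0$ to $1$, adjusting $x_E$ so that $g_E=u$. Along this curve $g'_E=\Psi(u)$ is also constant, so the Schur complement formula gives
$$\frac{dg_v}{dx_v}=\frac{J_D}{J_E},\qquad\frac{dg'_v}{dx_v}=\frac{J'_D}{J'_E}.$$
Identity (2) becomes
$$\det D\Psi(u)\;K'(\Psi(u),g'_v)\,dg'_v=K(u,g_v)\,dg_v.$$

Define $\Gamma(s\mid u)=\int_0^sK(u,r)\,dr\big/\int_0^1K(u,r)\,dr$, and define $\Gamma'$ likewise from $K'$. Both $g_v$ and $g'_v$ run from $0$ to $1$ along the curve. Integrating and normalizing, we obtain
$$\Gamma'(g'_v\mid\Psi(g_E))=\Gamma(g_v\mid g_E).\tag{4}$$
Since $\Gamma'$ is strictly increasing in its first argument, $g'_v$ is a function of $g_D$.

If $\Delta_i=\emptyset$, then $\Gamma$ and $\Gamma'$ are the identity by Lemma 3, so $g'_v=g_v$ on reset trajectories. For $T>\gamma$, being reset does not constrain the arguments of these two functions. Hence $g'_i=g_i$. ∎

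The next lemma builds rivals. Part (a) uses the measure-preserving rotations of Hyvärinen and Pajunen (1999); see also Benkard and Berry (2006). Part (b) uses a smooth version of the parity construction of Shpitser and Pearl (2006).

**Lemma 5.** Let $M$ be an invariance-faithful model with all $\kappa_i\equiv1$ that realizes every directed edge of $\mathcal G^s$ at lag one only. Such a model exists by Theorem 1. In each of the following cases, there is a model $M'$ compatible with $\mathcal G^s$ that has the same law of $X$ and a different FT graph.

- **(a)** If $i$ has a twin, then $M'$ can be chosen with $g'_i\ne g_i$.
- **(b)** If $i\in\Delta_k$, then $M'$ can be chosen with $g'_k\ne g_k$ and with a different law of $X$ under $do(X_{i,t}=0)$.

*Proof.* In both cases we keep the process $X$ and define $U'=g'(X)$. The new mechanisms are $C^1$-close to the old ones, so (M2) and all existing edges persist.

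(a) Let $j$ be a twin of $i$. Let $\Phi$ rotate each circle about the center of $[0,1]^2$ by a small angle that depends smoothly on the radius. Choose this angle not identically zero and supported on radii in $(0,\frac12)$. Then $\Phi$ preserves area and is the identity near the boundary.

Put $(g'_{i,t},g'_{j,t})=\Phi(g_{i,t},g_{j,t})$. Condition (M1) holds. The new shocks are independent, uniform and independent of the past. Since $Pa(i)=Pa(j)$, the SCG is unchanged. But $g'_{i,t}$ depends on $x_{j,t}$, and $g_{i,t}$ does not.

(b) Define a set $F_t$ of vertices according to three cases.

1. If $i\ne k$, take a simple dashed path $k,j_1,\dots,j_r=i$ in $N_k$, and let $F_t=\{(j_1,t),\dots,(j_r,t)\}$.
2. If $i=k$ has a dashed loop, let $F_t=\{(k,t-1)\}$.
3. Otherwise $i=k$ has a dashed neighbor $j\in N_k\setminus\{k\}$. Let $F_t=\{(j,t),(k,t-1)\}$.

Put $\beta(s)=2s-1$, and take $\varepsilon>0$ small. For $|\rho|\le1$, the function $C(s;\rho)=s-\varepsilon\rho s(1-s)$ is a distribution function with density $1+\varepsilon\rho\beta(s)$. Change only the mechanism of $k$, by requiring
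$$C\Big(g'_{k,t};\ \prod_{w\in F_t}\beta(g_w)\Big)=g_{k,t}.\tag{5}$$

Condition (M1) holds. All series in $F_t$ lie in $N_k$, so the directed SCG is unchanged. The FT graph gains an instantaneous edge in cases 1 and 3, and an edge of lag two in case 2.

Given $U_{F_t}$, the new shock $U'_{k,t}$ has density $1+\varepsilon\beta(s)\prod_{w\in F_t}\beta(U_w)$. It is therefore marginally uniform. On a finite time interval, $U'$ is the image of $U$ under a triangular diffeomorphism that depends smoothly on the preceding shocks, so it has a continuous positive density. Also, $U'_t$ is a function of $U_t$ and $U_{t-1}$. Thus (M3) holds with $\gamma=2$.

We now check the independence of $U'_D$ and $U'_{D'}$ required by Definition 2.

- In case 1, the groups $\{(k,t)\}\cup F_t$ and the remaining single shocks are mutually independent. Within a group, every proper subfamily is independent. A group contained in $D\cup D'$ is connected by dashed edges, so it lies in one of the two sets.
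- In case 2, the shocks of $k$ are independent of all the others, which are independent. The sets $D$ and $D'$ cannot both meet the series $k$.
- In case 3, the shocks of $\{j,k\}$ are independent of all the others, which are independent. Each of the two series separately has independent shocks, as one sees for $k$ by averaging over $U_{j,t}$ given the past. If both $D$ and $D'$ meet $\{j,k\}$, they meet it in the same single series.

Finally, let $v$ be the vertex of series $i$ in $F_t$, and intervene by $do(X_v=0)$. Put $R=\prod_{w\in F_t\setminus v}\beta(g_w(X))$. In both models, $R$ equals $\prod_{w\in F_t\setminus v}\beta(U_w)$ after the intervention.

In $M$, we have $\mathbb E[(g_{k,t}(X)-\frac12)R]=0$. In $M'$, equation (5) and $\beta(g_v)=-1$ give $g_{k,t}(X)=C(U'_{k,t};-R)$. Averaging over $U_v$ shows that $U'_{k,t}$ is uniform and independent of $R$. The same expectation is therefore $\varepsilon\,\mathbb E[R^2]/6>0$. ∎

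These lemmas give a sound and complete criterion.

**Theorem 3 ($s$-identifiability of the causal model).** Let $\mathcal G^s$ be an SCG with a directed self-loop on every series and any set of dashed edges. The following are equivalent.

1. The FT graph is $s$-identifiable from $\mathcal G^s$.
2. All mechanisms and the joint law of $(X,U)$ are $s$-identifiable from $\mathcal G^s$. In particular, so are all interventional and counterfactual distributions.
3. $\mathcal G^s$ has no twins, and no dashed edge joins two series $i,k$, possibly equal, with $Pa(k)\subseteq Pa(i)$.

*Proof.* Under item 3, every $\Delta_i$ is empty, so Lemma 4 gives $g'=g$. Since $U=g(X)$, item 2 follows. Item 2 implies item 1. If item 3 fails, there are twins or some $\Delta_k$ is nonempty, and Lemma 5 shows that item 1 fails. ∎

Without dashed edges, item 3 is the graphical condition under which Loranchet and Assaad orient every edge. For invariance-faithful models, instantaneous feedback therefore creates no new obstruction.

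As an illustration, consider the SCG $1\to2\to3\to1$, with self-loops and with a dashed edge between every two distinct series. No series is exogenous, and the whole cycle may be instantaneous. The parent sets $\{1,3\}$, $\{1,2\}$ and $\{2,3\}$ are pairwise incomparable, so the entire model is $s$-identifiable.

## 4 Implications on Causal Effects Identification

When the criterion of Theorem 3 fails, particular effects may still be identifiable. For direct effects on a series, we look at the series whose parent sets are contained in its own. For total effects of a series, we look at those whose parent sets contain its own.

The *controlled direct effects on $i$* are the laws of $X_{i,t}$ under interventions that fix all other variables at times $[t-\gamma,t]$.

**Proposition 1 (Controlled direct effects).** Suppose that no pair of twins has a parent set strictly contained in $Pa(i)$. The controlled direct effects on $i$ are $s$-identifiable if and only if $i$ has no twin and $\Delta_i=\emptyset$.

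*Proof.* Since $U_{i,t}$ is uniform, the distribution function of $X_{i,t}$ under such an intervention is $g_{i,t}$. The effects are therefore identified exactly when $g_i$ is.

If $i$ has no twin, then $N_i$ contains no twins, so Lemma 4 gives sufficiency. Lemma 5 gives necessity, because $\Delta_i\ne\emptyset$ implies $i\in\Delta_i$. ∎

The *total effects of $i$* are the laws of the whole process under $do(X_{i,t}=a)$, for $a\in[0,1]$.

**Proposition 2 (Total effects).** Suppose that $\mathcal G^s$ has no twins, and restrict the true model $M$ in Definition 5 to latent form. The total effects of $i$ are $s$-identifiable if and only if $i\notin\Delta_k$ for every $k\in\mathbb S$.

*Proof.* Necessity is Lemma 5(b).

For sufficiency, fix a series $k$ and $T\ge1$. We first show that $K$ and $K'$ in Lemma 3, applied to $k$, can be chosen to be products over the dashed components of $N_k$. Write $K_n,K'_n$ for the functions in (3), and take $n=m\gamma$. Conditioning on the hidden windows $l=L_{[1-n-\gamma,-n]}$ and $l'=L_{[1-\gamma,0]}$ gives
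$$c_{D_0\cup D_1\cup D}(y,0,u)=\iint\alpha_y(l)\,Q^m(l,l')\,\eta_u(l')\,dl\,dl'.$$
Here $\alpha_y$ and $\eta_u$ are the conditional expectations of the products of the factors $\kappa_w$ over $D_0$ and over $D$. The kernel $Q$ is the product of the factors $\kappa_w(0;L)$ over the series in $N_k$ and $\gamma$ consecutive times, and $Q^m$ is its $m$-th iterate. All these functions are continuous and positive.

For a continuous positive kernel on a cube, the suitably normalized iterates converge uniformly to a product $e(l)e'(l')$ of continuous positive functions. This is Jentzsch's theorem (see Birkhoff, 1957). Hence, uniformly in $y$,
$$\frac{c_{D_0\cup D_1\cup D}(y,0,u)}{c_{D_0\cup D_1\cup D}(y,0,0)}\longrightarrow K_\infty(u):=\frac{\int e'\eta_u}{\int e'\eta_0}.$$
The left side is a product over the dashed components by Definition 2, so $K_\infty$ is one too.

By (3), $K_n/K_n(0)\to K_\infty$. By (2), $K'_n/K_n(0)$ then converges to a continuous positive function $K'_\infty$. It is a product because each $K'_n$ is. The pair $(K_\infty,K'_\infty)$ satisfies (2).

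If $\Delta_k\ne\emptyset$, then with this choice both sides of (4) involve only coordinates in $\Delta_k\times[1,T]$. If $\Delta_k=\emptyset$, we already know that $g'_k=g_k$. Moreover, $j\in\Delta_k$ implies $\Delta_j\subseteq\Delta_k$. The induction in Lemma 4 thus shows that, on reset trajectories,
$$g'_{k,T}\text{ is a function of }g_{k,T}\text{ and }g_{\Delta_k\times[1,T]}.\tag{6}$$

By stationarity it suffices to intervene at $v=(i,\gamma+1)$. Let $x$ be a trajectory, and let $\tilde x$ be its counterpart under the intervention in $M$. They agree up to time $\gamma$, and $g_w(\tilde x)=g_w(x)$ for all $w\ne v$.

Setting both trajectories to zero at times $\le0$ preserves these equalities. It also changes no $g_w$ or $g'_w$ after time $\gamma$. Since $i$ belongs to no $\Delta_k$, statement (6) gives $g'_w(\tilde x)=g'_w(x)$ for all $w\ne v$. So $\tilde x$ is also the counterpart of $x$ in $M'$, and the two interventional laws agree. ∎

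For example, take $3\to1\rightleftarrows2$ with self-loops and one dashed edge, between $1$ and $2$. Then $\Delta_1=\{1,2\}$ and $\Delta_2=\Delta_3=\emptyset$. The controlled direct effects on $2$ are $s$-identifiable, although $2$ lies in a confounded feedback loop. So are the total effects of $3$. The controlled direct effects on $1$ are not. Adding a fourth series with a self-loop and an edge $4\to2$ makes the whole model $s$-identifiable.

## 5 Discussion

For generic models in our class, instantaneous feedback leaves the obstruction found by Loranchet and Assaad unchanged. Hidden confounding of finite memory adds exactly one more, a dashed edge between series with nested parent sets. Theorem 2 also reduces the reliance on experts. The law determines the directed edges of the SCG, so only the dashed edges have to be supplied.

These conclusions use assumptions that Loranchet and Assaad do not need, and our theorems do not contain theirs. Scalar monotone shocks are a real restriction, especially for counterfactuals. Theorem 2 and Lemma 3 use the fixed range (M1), so linear Gaussian models are not covered. Self-loops matter too: an independent sequence of pairs with $X_t\to Y_t$ can always be rewritten with $Y_t\to X_t$. Finally, invariance-faithfulness concerns more than conditional independencies among observed variables, so our results do not describe the output of PC or FCI.

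The necessity statements are worst-case statements in the sense of Definition 5. A dashed edge permits confounding without asserting it, and rivals need not be faithful. In Lemma 5(a) and in case 1 of Lemma 5(b), the rival is in fact invariance-faithful, because it has the same densities $q_{N(A)\times[1,T]}$ as $M$. We make no such claim for the other two cases. Knowledge of the lags may also identify models that the SCG alone does not.

Three questions remain open. Propositions 1 and 2 place restrictions on twins, and we do not have the exact criteria for individual effects without them. Hidden confounders with infinite memory violate (M3). Lastly, our results concern the population law. The proof of Theorem 1 uses analytic continuation and gives no rate, so estimation may be severely ill-posed.

## Appendix: Topological scarcity of models that are not invariance-faithful

Theorem 1 uses analytic mechanisms and polynomial densities. Neither restriction is needed for topological genericity.

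Fix an FT graph as in Section 3 and the hidden arguments of each $\kappa_i$. Let $\Theta$ be the set of parameters $\theta=(g,\kappa)$ of models of latent form with this structure. Give $g$ the $C^\infty$ topology and $\kappa$ the uniform topology. Then $\Theta$ is an open subset of a closed affine subspace of a Fréchet space, so it is a Baire space.

**Proposition 3.** The invariance-faithful models form a dense $G_\delta$ subset of $\Theta$.

*Proof.* Approximate $\kappa_i(u;l)$ by a polynomial $p$ in the same arguments, and replace $p$ by
$$p-\int p\,du-\int p\,dl+\iint p\,du\,dl+1.$$
This restores both normalizations and remains close to $\kappa_i$. Polynomial densities are therefore dense. Theorem 1 and the full support of the Gaussian fields now give density of the invariance-faithful models.

Fix $A$ and $T$, and let $D=N(A)\times[1,T]$. Equip the finite signed measures on $[0,1]^{A\times[1,T]}$ with the dual bounded-Lipschitz norm. Finitely supported measures are dense in this norm, so every continuous linear functional $\Lambda$ is integration against the Lipschitz function $x\mapsto\Lambda(\delta_x)$.

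Let $\psi$ be a continuous function of finitely many variables at times $\le0$, and let $a$ be values of the finitely many relevant variables outside $D$. Define two measures by
$$\mu_{\theta,\psi}(\varphi)=\mathbb E_\theta[\varphi(X)\psi(X)],\qquad\nu_{\theta,a}(\varphi)=\int\varphi\,q_D\,dx_D\Big|_a.$$
By the Hahn–Banach theorem, Definition 4 says that each $\nu_{\theta,a}$ lies in the closure of the linear space $\{\mu_{\theta,\psi}\}_\psi$. By continuity, rational $a$ suffice. The invariance-faithful set is therefore
$$\bigcap_{A,T,a,n}\ \bigcup_\psi\ \big\{\theta:\|\mu_{\theta,\psi}-\nu_{\theta,a}\|<1/n\big\}.$$

Both measures are continuous in $\theta$ in total variation. For $\nu$, this follows from the formula for $q_D$. For $\mu$, let $P$ and $P'$ be the $\gamma$-step kernels of two parameters, with stationary laws $\pi$ and $\pi'$. If the density of $P$ is at least $\delta$, then $P$ contracts total variation by the factor $1-\delta$. Hence $\|\pi-\pi'\|\le\delta^{-1}\sup_z\|P(z,\cdot)-P'(z,\cdot)\|$, and continuity of all finite-dimensional laws follows.

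Each union above is thus open, and the intersection is countable. ∎
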